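# The exact minimax risk for estimating the density of a conditional expectation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider estimating the density of $Y=\mathrm E(X|Z)$ from a budget of $c$ observations of $X$, when $Z$ is unobserved and may be held fixed for repeated sampling. We assume that the density has Sobolev smoothness $\beta>1/2$ and that the errors have a bounded conditional moment of order greater than two. We find the minimax mean integrated squared error over all sequential designs and estimators, including its leading constant, on classes that admit normal errors. It has order $c^{-2\beta/(2\beta+3)}$ and depends on the errors only through their mean conditional standard deviation. A two-round procedure attains the constant without knowing the smoothness or the error distributions. If the design must be fixed in advance and $\beta$ ranges over an interval, the best attainable order is $(c/\log c)^{-2\beta/(2\beta+3)}$.

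**Keywords and phrases:** Density deconvolution, nested simulation, Pinsker constant, adaptive estimation, sequential design.

## 1. Introduction

This paper determines how accurately the density of a conditional expectation can be estimated on a fixed budget. Consider a seed producer who wants to know how mean yield varies among seed lots. Each plant grown from a lot gives an unbiased but noisy measurement of the mean yield of that lot, and some lots are more variable than others. The producer must decide how many lots to test and how many plants to grow from each.

In general, there are unobserved i.i.d. variables $Z_1,Z_2,\dots$, which we call *units*. Given the units, the observations $X_{i1},X_{i2},\dots$ are independent draws from the law of $X$ given $Z=Z_i$. The target is the density $f$ of $Y=\mathrm E(X|Z)$. Write $\sigma^2(Z)=\operatorname{var}(X|Z)$. The rules of the experiment are:

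1. Each observation costs 1, and each new unit costs a further fixed amount $c_0\ge0$. The total cost is at most $c$ on every run.
2. A *procedure* chooses each unit to sample, old or new, from the earlier observations and an independent random seed. It ends by returning an estimate $\hat f$.
3. A procedure is *preassigned* if the numbers $m_i$ of observations on the units are chosen, possibly at random, before any data are seen.

Our main criterion is $\operatorname{mise}(\hat f)=\mathrm E\int(\hat f-f)^2$.

Steckley, Henderson, Ruppert, Yang, Apley and Staum [17] studied kernel estimators with equal $m_i$. They assumed normal errors of bounded variance and a smooth joint density for $(Y,\sigma(Z))$. With four derivatives, their standard estimator has mise of order $c^{-4/7}$. With six derivatives, their bias-corrected estimator has pointwise mean squared error (mse) of order $c^{-8/11}$. They give no lower bound.

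We make three contributions. They assume Sobolev smoothness $\beta>1/2$ of $f$ and a bounded conditional error moment of order $p>2$. No smoothness is required of the way the error law depends on $Z$.

First, we find the minimax mise up to a factor $1+o(1)$. The order $c^{-2\beta/(2\beta+3)}$ becomes $c^{-8/11}$ with four square integrable derivatives and $c^{-4/5}$ with six. The lower bound covers all sequential procedures. It holds for normal errors and for every prescribed bounded law of $\sigma(Z)>0$.

Second, we construct one procedure, with two rounds of sampling, that attains the exact constant without being told any parameter of the class.

Third, we show that the second round is needed. A preassigned procedure that must serve an interval of values of $\beta$ loses a factor of order $\log c$ in effective budget, and this order is exact.

Earlier work on related problems includes jackknife corrections for distributions and densities of noisy means [9, 15] and multilevel density estimation [7]. Heteroscedastic deconvolution has been studied with known error laws [3] and with normal replicates [13]. Minimax rates for smooth mixing densities are studied by Lee and Kennedy [11] for binomial counts and by Fathallah [6] for Poisson counts. In those two papers the replication is given.

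Closest to our design problem are Liu [12] and Wang et al. [21]. For bounded means and variances, Liu finds the minimax rate $c^{-1/3}$ in Wasserstein distance and shows that unequal replication is needed. Wang et al. compare preassigned and sequential sampling for scalar functionals such as the median. A logarithmic price for preassignment appears in [22], for a threshold problem with binary trials. To our knowledge, neither the exact constant nor the price of adaptation has been determined for the present problem.

Several of our tools are borrowed. The form of the constant and the use of blockwise weights go back to Pinsker [16] and Efromovich and Pinsker [5]. Wager [19] applies Pinsker's theorem to local deconvolution models. Allocation according to conditional standard deviations is Neyman's idea, and Efromovich [4] uses it for sharp sequential regression. Our unbiased statistic is the Poisson estimator of an exponential [20, 1]. Liu [12] also exploits the fact that the variance of a statistic affine in each observation involves only two error moments.

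Section 2 states the convergence results, Section 3 specifies the two-round procedure, and Section 4 concludes. The longer proofs are in the Appendix.

## 2. Estimating the density and convergence results

Let $\mathcal Fg(\omega)=\int e^{\mathrm i\omega y}g(y)\,dy$ and $\varphi=\mathcal Ff$. Define
$$\|g\|_\beta^2=\frac1{2\pi}\int|\omega|^{2\beta}|\mathcal Fg(\omega)|^2\,d\omega .$$
For integer $\beta$ this equals $\int (g^{(\beta)})^2$. Fix $L,M,s>0$ and $p>2$. For $\beta>1/2$, let $\mathcal P_\beta$ be the class of models satisfying:

**A1.** $Y$ has a density $f$ with $\|f\|_\beta\le L$.

**A2.** $\mathrm E(|X-Y|^p\mid Z)\le M$ almost surely.

**A3.** $\mathrm E\,\sigma(Z)\le s$.

For a law $\Pi$ on a bounded interval $(0,\bar\sigma]$, let $\mathcal G_\beta(\Pi)$ be the class of models in which A1 holds, $X$ is normal given $Z$, and $\sigma(Z)$ has law $\Pi$. Throughout, $\Xi$ denotes a standard normal variable.

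### 2.1. Removing the measurement error bias

Suppose that preliminary observations on a unit have produced a center $a$ and a number $\mu>0$. Draw $N$ from the Poisson law with mean $\mu$, take $N$ fresh observations on the unit, and put
$$\psi(\omega)=e^{\mathrm i\omega a}\prod_{j=1}^N\Big(1+\frac{\mathrm i\omega(X_j-a)}{\mu}\Big).\tag{1}$$

**Lemma 1.** Let $r=\sigma^2(Z)+(Y-a)^2$. Conditional on $Z$ and the preliminary observations,
$$\mathrm E\,\psi(\omega)=e^{\mathrm i\omega Y},\qquad \mathrm E\,\psi(\omega)\overline{\psi(\omega')}=e^{\mathrm i(\omega-\omega')Y+\omega\omega' r/\mu}.\tag{2}$$
If $r/\mu\le1/t$ almost surely for a constant $t$, then for every $g\in L^2$ with bounded support,
$$\mathrm E\Big|\int g\psi\Big|^2\le2\pi\|f\|_\infty\int|g(\omega)|^2e^{\omega^2/t}\,d\omega.\tag{3}$$

*Proof.* For i.i.d. integrable $\zeta_j$ independent of $N$, we have $\mathrm E\prod_{j\le N}(1+\zeta_j)=\exp(\mu\mathrm E\zeta_1)$. Apply this to $\psi(\omega)$ and to $\psi(\omega)\overline{\psi(\omega')}$ to obtain (2). Expanding $e^{\omega\omega'r/\mu}$ in a power series gives
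$$\mathrm E\Big|\int g\psi\Big|^2=\sum_{k\ge0}\frac1{k!}\,\mathrm E\bigg[\Big(\frac r\mu\Big)^k\Big|\int g(\omega)\omega^ke^{\mathrm i\omega Y}d\omega\Big|^2\bigg].$$
Bound $r/\mu$ by $1/t$, bound the density of $Y$ by $\|f\|_\infty$, and apply Plancherel's identity. ∎

When $a$ is close to $Y$, the second moment of $\psi(\omega)$ is about $e^{\omega^2\sigma^2/\mu}$. This is the second moment of the deconvolution statistic based on $\mu$ normal errors of known variance. A first consequence concerns the pointwise criterion of [17].

**Proposition 1.** Assume that $\sigma(Z)$ is bounded, and that $f$ is bounded and has a bounded $k$th derivative, $k\ge1$. There is a preassigned procedure, depending only on $c$, $c_0$ and $k$, with $\sup_x\operatorname{mse}(\hat f(x))=O(c^{-2k/(2k+3)})$.

Under the assumptions of Theorem 4 of [17] we may take $k=6$, which improves their rate $c^{-8/11}$ to $c^{-4/5}$. We do not claim that Proposition 1 is optimal among sequential procedures.

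### 2.2. Convergence results: The exact constant

For $u\ge0$ and a probability measure $\nu$ on $(0,\infty)$, define
$$\lambda(u)=(1-u^\beta)_+,\qquad I_\nu(u)=\int\frac{e^{-u^2/t}}t\,\nu(dt),\qquad V_\beta=\inf_\nu\int_0^1\frac{\lambda(u)^2}{I_\nu(u)}\,du .$$
Put
$$r_c(\beta)=\min_{W>0}\Big\{\frac{L^2}{W^{2\beta}}+\frac{V_\beta s^2W^3}{\pi c}\Big\}
=\frac{2\beta+3}3\,L^{\frac6{2\beta+3}}\Big(\frac{3V_\beta s^2}{2\pi\beta c}\Big)^{\frac{2\beta}{2\beta+3}}.\tag{4}$$
The minimizer $W_c$ satisfies
$$L^2W_c^{-2\beta}=\frac3{2\beta}\,\frac{V_\beta s^2W_c^3}{\pi c}.\tag{5}$$
Here $W$ is an inverse bandwidth. The measure $\nu(dt)$ is the share of the budget spent on units that receive about $t\sigma^2(Z)W^2$ observations.

**Theorem 1.** The procedure of Section 3 uses two rounds of sampling and depends only on $c$ and $c_0$. For all $L,M,s>0$, all $p>2$, and every compact $\mathcal B\subset(1/2,\infty)$, it satisfies
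$$\limsup_{c\to\infty}\ \sup_{\beta\in\mathcal B}\ \sup_{\mathcal P_\beta}\ \frac{\operatorname{mise}(\hat f)}{r_c(\beta)}\le1 .$$

**Theorem 2.** Let $\beta>1/2$ and $L>0$. Let $\Pi$ be any law on a bounded interval $(0,\bar\sigma]$, and let $s$ be its mean. Then
$$\liminf_{c\to\infty}\ \inf_{\text{procedures}}\ \sup_{\mathcal G_\beta(\Pi)}\ \frac{\operatorname{mise}(\hat f)}{r_c(\beta)}\ge1 .$$

We have $\mathcal G_\beta(\Pi)\subset\mathcal P_\beta$ when $M\ge\bar\sigma^p\mathrm E|\Xi|^p$. So the minimax mise over $\mathcal G_\beta(\Pi)$ is $(1+o(1))r_c(\beta)$. The same is true over $\mathcal P_\beta$ whenever $M\ge s^p\mathrm E|\Xi|^p$, as we see by taking $\Pi$ to be the point mass at $s$. In the minimax sense, unknown non-normal heteroscedastic errors cost no more than normal errors with known constant standard deviation $\mathrm E\sigma(Z)$.

The next lemma describes the design problem. Part (a) is an equivalence theorem in the manner of Kiefer and Wolfowitz [10].

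**Lemma 2.** The infimum $V_\beta$ is attained. Let $\nu^*$ be a minimizer and write $I=I_{\nu^*}$.

(a) For every $t>0$, $\int_0^1(\lambda/I)^2e^{-u^2/t}\,du\le V_\beta t$.

(b) $\int_0^1\lambda(1-\lambda)/I\,du=3V_\beta/(2\beta)$.

(c) Given $\varepsilon>0$ and a compact $\mathcal B\subset(1/2,\infty)$, there is a finite set of finitely supported measures such that, for each $\beta\in\mathcal B$, one of them attains $V_\beta$ within a factor $1+\varepsilon$.

(d) The support of $\nu^*$ is not bounded away from zero. In particular, $\nu^*$ is not a point mass.

(e) $\displaystyle\frac{32\beta^2}{9(2\beta+3)^2}\le V_\beta\le\min_{t>0}\,t\int_0^1\lambda(u)^2e^{u^2/t}\,du$.

For example, (e) with $t=2/7$ gives $0.29<V_2<0.32$.

### 2.3. Convergence results: Preassigned designs

**Theorem 3.** Assume that $1/2<\beta_1<\beta_2$ and $M\ge s^p\mathrm E|\Xi|^p$. Then
$$\inf_{\text{preassigned}}\ \sup_{\beta\in[\beta_1,\beta_2]}\ \Big(\frac c{\log c}\Big)^{\frac{2\beta}{2\beta+3}}\sup_{\mathcal P_\beta}\operatorname{mise}(\hat f)$$
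is bounded away from zero and infinity as $c\to\infty$.

A preassigned design has to divide its budget among about $\log c$ possible resolutions. Two rounds avoid this loss because the energy of $f$ in a frequency band is much cheaper to estimate than $f$ itself.

## 3. Implementation and selection of the design

Put $\ell=\lceil\log c\rceil$ and $\eta=1/\log\ell$. The procedure stops and returns zero if continuing would exceed the budget, or if $c$ is too small for the following steps to be defined.

### 3.1. Pilot samples

Every unit first receives $2\ell^3$ observations, arranged in $\ell^2$ groups of $\ell$ pairs $(X,X')$. Following the median-of-means method [14], let $a$ be the median of the group means. Let $\hat v$ be the median of the group averages of $(X-X')^2/2$. Put
$$S=\min\{(\hat v+2\eta^2)^{1/2},\,1/\eta\}\in[\eta,1/\eta].$$
Whenever (1) is computed for this unit, its center is $a$.

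### 3.2. First round

Let $b_{-1}=0$ and $b_j=(1+\eta)^j$ for $0\le j\le J$, where $J$ is the largest index with $b_J\le c^{1/3}$. Define the bands and their energies by
$$B_j=\{\omega:b_{j-1}\le|\omega|<b_j\},\qquad H_j=\frac1{2\pi}\int_{B_j}|\varphi|^2 .$$
We estimate $H_j$ by sample splitting, as is usual for quadratic functionals [2].

For each $j$, take $\ell^2$ pairs of batches, each batch containing $n_j=\lfloor c/(\ell^8b_j^2)\rfloor$ new units. On each unit compute (1) with $\mu=b_j^2$. For a pair of batches with averages $\varphi',\varphi''$, compute $\operatorname{Re}\frac1{2\pi}\int_{B_j}\varphi'\overline{\varphi''}$. Let $\hat H_j$ be the median of these $\ell^2$ numbers, and put
$$\Delta_j=\ell\, b_j^{1/2}/n_j,\qquad \tilde H_j=(\hat H_j-\Delta_j)_+ .$$
We call this part of the experiment the *survey*. Let $\hat s$ be $\eta^2$ plus the average of $S$ over the survey units.

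In the same round, draw pilot samples on a *reserve* of $\lceil c/(\eta^2\ell^4)\rceil$ further units.

### 3.3. Second round

A *design* is a nonempty list $\mathbf t=(t_1,\dots,t_n)$ of integers in $[\ell^4,c^{2/3}]$ with $\eta\hat s\sum_it_i\le(1-2\eta)c$. Since $\hat s\ge\eta$, its length is at most the size of the reserve. Define
$$G(\omega)=\sum_{i=1}^ne^{-\omega^2/t_i},\qquad D_j=\frac1{2\pi}\int_{B_j}\frac{\hat s}{\eta G(\omega)}\,d\omega .$$
Choose the design and weights $w\in[0,1]^{J+1}$ to minimize
$$\hat R(\mathbf t,w)=\sum_{j=0}^J\{(1-w_j)^2\tilde H_j+w_j^2D_j\}.\tag{6}$$
There are finitely many designs, and for each of them the best weights are $w_j=\tilde H_j/(\tilde H_j+D_j)$. Ties are broken by a fixed rule.

For $i\le n$, retain the $i$th reserve unit with probability $\eta/S_i$. If it is retained, compute $\psi_i$ from (1) with $\mu=S_i^2t_i$ and set $\xi_i=(S_i/\eta)\psi_i$. Otherwise set $\xi_i=0$. Put
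$$\bar\varphi(\omega)=\frac1{G(\omega)}\sum_{i=1}^ne^{-\omega^2/t_i}\xi_i(\omega).$$
On $B_j$, let $\hat\varphi$ be the projection of $w_j\bar\varphi$ onto the closed unit disc. Set $\hat\varphi=0$ outside the bands. The estimator is $\hat f=\mathcal F^{-1}\hat\varphi$, which is real because $\psi(-\omega)=\overline{\psi(\omega)}$.

## 4. Conclusions

For Sobolev densities with $\beta>1/2$ and errors with a bounded conditional moment of order $p>2$, we have identified the minimax mise (4) on classes that admit normal errors. Two rounds of sampling attain it without knowledge of the smoothness or the error laws. One round cannot attain even its order uniformly over an interval of smoothness values.

The results are asymptotic. The logarithmic tuning in Section 3 was chosen to simplify the proofs, and we make no claim about moderate budgets. The lower bounds use the fact that $Z$ is unobserved, so they do not apply to methods that regress $X$ on $Z$.

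## Appendix: Proofs

Constants $C$ and all $o(\cdot)$ terms are uniform over the class and over $\beta$ in compact subsets of $(1/2,\infty)$. A quantity is *negligible* if it is $O(c^{-A})$ for every $A$. We take $c$ large throughout.

### A.1. Proof of Lemma 2

Write $k_t(u)=t^{-1}e^{-u^2/t}$ and $\Phi(\nu)=\int_0^1\lambda^2/I_\nu$. For $u>0$, the function $t\mapsto k_t(u)$ extends continuously to $[0,\infty]$, with value zero at both endpoints. By Fatou's lemma, $\Phi$ is lower semicontinuous on the compact set of probability measures on $[0,\infty]$. It therefore has a minimizer, of finite value. The minimizer has no mass at the endpoints, since deleting such mass and renormalizing would decrease $\Phi$. The function $I$ is positive, decreasing and smooth on $(0,\infty)$.

(a) Let $I_x=(1-x)I+xk_t$ for $0<x<1$. Optimality gives
$$0\ge\int_0^1\lambda^2\Big(\frac1I-\frac1{I_x}\Big)=x\int_0^1\frac{\lambda^2(k_t-I)}{II_x}.$$
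Hence $\int\lambda^2k_t/(II_x)\le\int\lambda^2/I_x\le V_\beta/(1-x)$. Let $x\to0$ and use Fatou's lemma.

(b) For $z>0$, the image of $\nu^*$ under $t\mapsto t/z^2$ has information function $z^2I(zu)$. Thus $z^{-3}\int_0^\infty\lambda(u/z)^2/I(u)\,du$ is minimized at $z=1$. Since $1/I$ is bounded on bounded sets, we may differentiate under the integral. This gives $-3V_\beta+2\beta\int_0^1\lambda(1-\lambda)/I=0$.

(c) Take finitely supported $\nu_n$ converging weakly to $\nu^*$, and mix each with mass $x$ at $t=1$. The resulting information functions are at least $x/e$ on $(0,1]$ and converge pointwise. By bounded convergence, their values of $\Phi$ tend to a limit that is at most $V_\beta/(1-x)$. This proves (c) for a single $\beta$.

For $\beta'\le\beta$ we have $1-u^{\beta'}\le1-u^\beta\le(\beta/\beta')(1-u^{\beta'})$ on $[0,1]$. So changing $\beta'$ to $\beta$ multiplies both $\Phi(\nu)$ and its infimum by a factor in $[1,(\beta/\beta')^2]$. A finite cover of $\mathcal B$ completes the argument.

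(d) If $\nu^*$ were supported on $[t_0,\infty)$ with $t_0>0$, then $I\le1/t_0$. The left side of (a) would be at least a constant times $t^{1/2}$ as $t\to0$, which contradicts (a).

(e) Every $\nu$ satisfies $\int_0^\infty uI_\nu(u)\,du=1/2$. By Cauchy–Schwarz, $\Phi(\nu)\ge2(\int_0^1\lambda(u)u^{1/2}du)^2$, which is the stated lower bound. Point masses give the upper bound. ∎

### A.2. Proof of Theorem 1

By A1 and Cauchy–Schwarz, $\|f\|_\infty\le(2\pi)^{-1}\int|\varphi|\le C$. Hence also $\|f\|_2\le C$. Since $|\hat\varphi|\le1$ and $\hat\varphi$ vanishes outside $[-c^{1/3},c^{1/3}]$, the loss never exceeds $Cc^{1/3}$. Events of negligible probability therefore contribute negligibly to the mise.

*Step 1: The pilots.* We may assume $p\le4$, after changing $M$. The inequality of von Bahr and Esseen [18] states that $\mathrm E|\sum\zeta_i|^q\le2\sum\mathrm E|\zeta_i|^q$ for independent centered variables and $1\le q\le2$.

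Condition on $Z$ and take $q=p/2$. A group average of $(X-X')^2/2$ then misses $\sigma^2(Z)$ by more than $\eta^2$ with probability at most $C\ell^{1-p/2}\eta^{-p}\le1/4$. By Chebyshev's inequality, a group mean misses $Y$ by more than $\eta$ with probability at most $C/(\ell\eta^2)\le1/4$. Hoeffding's inequality, applied to the number of failing groups, shows that
$$|a-Y|\le\eta,\qquad|\hat v-\sigma^2(Z)|\le\eta^2\tag{7}$$
except with probability $2e^{-\ell^2/8}$.

Define an *ideal run* by replacing $(a,\hat v)$ with $(Y,\sigma^2(Z))$ whenever (7) fails, and by ignoring the budget cap. There are at most $c$ units, so the probability of any replacement is negligible. Step 3 shows that the probability of exceeding the cap is also negligible. It therefore suffices to analyze the ideal run. In that run the units, with their modified pilots, are still i.i.d., and
$$r\le\bar r:=M^{2/p}+1,\qquad r\le S^2,\qquad S\le\sigma(Z)+2\eta .$$

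*Step 2: The survey.* Fix $j$ and work in $L^2(B_j,d\omega/2\pi)$. Let $\Gamma$ be the covariance operator of $\psi$ when $\mu=b_j^2$. Lemma 1 gives $\mathrm E\psi=\varphi$,
$$\|\Gamma\|\le e^{\bar r}\|f\|_\infty\le C,\qquad\operatorname{tr}\Gamma\le e^{\bar r}b_j .$$
For a pair of batches,
$$\langle\varphi',\varphi''\rangle-H_j=\langle\varphi'-\varphi,\varphi\rangle+\langle\varphi,\varphi''-\varphi\rangle+\langle\varphi'-\varphi,\varphi''-\varphi\rangle .$$
The three terms are centered and uncorrelated. The variance is thus at most
$$2\|\Gamma\|H_j/n_j+\|\Gamma\|\operatorname{tr}\Gamma/n_j^2 .$$
With probability at least $3/4$, the error is therefore at most
$$C(H_j/n_j)^{1/2}+Cb_j^{1/2}/n_j\le\eta H_j+C/(\eta n_j)+Cb_j^{1/2}/n_j\le\eta H_j+\Delta_j .$$
The median satisfies the same bound except with probability $e^{-\ell^2/8}$, and $J+1\le\ell^2$.

Hoeffding's inequality also applies to $\hat s$, which averages at least $n_0=\lfloor c/\ell^8\rfloor$ variables with values in $[0,1/\eta]$. Consequently, outside an event of negligible probability, for all $j$,
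$$\tilde H_j\le(1+\eta)H_j,\qquad(1-\eta)H_j\le\tilde H_j+2\Delta_j,\qquad\mathrm ES\le\hat s\le s+4\eta .\tag{8}$$
From now on we condition on a survey satisfying (8). The reserve is independent of the survey.

*Step 3: The cost.* The first-round cost is a constant plus a Poisson variable. Its unconditional mean is $O(c/\ell)+O(c/(\eta^2\ell))=o(\eta c)$. So it exceeds $\eta c$ with negligible probability.

In the second round, let $A_i$ indicate retention. The variables $A_iS_i^2t_i$ are independent and lie in $[0,\eta^{-2}c^{2/3}]$. Their sum has mean $\eta\,\mathrm ES\sum t_i\le(1-2\eta)c$. By Bernstein's inequality, the sum exceeds $(1-3\eta/2)c$ with negligible probability. Given these variables, the second-round cost is Poisson with mean equal to their sum. It thus exceeds $(1-\eta)c$ with negligible probability.

*Step 4: An oracle inequality.* By (2) and $r\le S^2$,
$$\mathrm E\xi_i(\omega)=\varphi(\omega),\qquad\mathrm E|\xi_i(\omega)|^2\le\eta^{-1}(\mathrm ES)\,e^{\omega^2/t_i}.$$
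So $\bar\varphi(\omega)$ is unbiased, with variance at most $\hat s/(\eta G(\omega))$. Projection onto the disc cannot increase the error, because $|\varphi|\le1$. The conditional mise is therefore at most
$$R(\mathbf t,w):=\sum_j\{(1-w_j)^2H_j+w_j^2D_j\}+\frac1{2\pi}\int_{|\omega|\ge b_J}|\varphi|^2 .$$

Let $W$ lie between a fixed positive power of $c$ and $Cc^{1/4}$. Then $\ell W\le b_J$. Use (8) on the bands with $b_j\le\ell W$, and use A1 at all remaining frequencies. This gives
$$R(\mathbf t,w)\le\frac1{1-\eta}\Big\{\hat R(\mathbf t,w)+2\sum_{b_j\le\ell W}\Delta_j\Big\}+L^2(\ell W/2)^{-2\beta}.$$
Since $\Delta_j\le2\ell^9b_j^{5/2}/c$, the sum is at most $2\ell^{14}W^{5/2}/c=o(W^3/c)$.

For any competing pair $(\mathbf t',w')$, the minimization in (6) and the bounds (8) give $\hat R(\mathbf t,w)\le\hat R(\mathbf t',w')\le(1+\eta)R(\mathbf t',w')$. Hence
$$R(\mathbf t,w)\le(1+o(1))R(\mathbf t',w')+o(W^{-2\beta}+W^3/c).\tag{9}$$

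*Step 5: A competitor.* Take $W=W_c$. By Lemma 2(c), choose $\nu$ with masses $p_k$ at points $x_k$ such that $\Phi(\nu)\le(1+\varepsilon)V_\beta$. Let $\mathbf t'$ contain
$$\Big\lfloor\frac{(1-2\eta)cp_k}{\eta\hat s\lceil x_kW^2\rceil}\Big\rfloor$$
copies of $\lceil x_kW^2\rceil$, for each $k$. This is a design, and all these counts tend to infinity. Its function $G$ satisfies, for every $\omega$,
$$\frac{\hat s}{\eta G(\omega)}\le(1+o(1))\frac{s^2W^2}{c\,I_\nu(\omega/W)}.$$

Take $w_j'=\lambda(b_{j-1}/W)$. On $B_j$ we have $1-w_j'\le(|\omega|/W)^\beta$, and also $b_J\ge W$. So the bias terms of $R(\mathbf t',w')$ total at most $L^2W^{-2\beta}$.

For $j\ge1$ we have $w'_j\le\lambda(|\omega|/((1+\eta)W))$ on $B_j$. The band $B_0$ contributes $O(W^2/c)$ to the variance. Since $1/I_\nu$ is bounded on $[0,2]$,
$$\sum_jw_j'^2D_j\le(1+o(1))\frac{s^2W^3}{\pi c}\Phi(\nu).$$
Now (9) gives $\operatorname{mise}(\hat f)\le(1+\varepsilon+o(1))r_c(\beta)$. The bound is uniform on $\mathcal B$, since only finitely many measures $\nu$ are used. As $\varepsilon$ is arbitrary, the theorem follows. ∎

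### A.3. A lower bound for sequential procedures

Fix $\Pi$ on $(0,\bar\sigma]$ with mean $s$. Fix $\varepsilon,\delta\in(0,1/4]$ and put $\tau=\bar\sigma/\sqrt\varepsilon$. Let $f_0$ be the density of $U+\tau\Xi$, where $U$ is uniform on $[0,T]$ and independent of $\Xi$. Then
$$\sum_{k\in\mathbb Z}f_0(y+kT)=\frac1T,\qquad|\mathcal Ff_0(\omega)|\le e^{-\tau^2\omega^2/2}\min\Big\{1,\frac2{T|\omega|}\Big\}.\tag{10}$$
As $T\to\infty$, we have $\|f_0\|_\beta\to0$ and $\int_0^Tf_0\to1$. Fix $T$ large enough that $\int_0^Tf_0\ge1-\varepsilon$.

Let $(e_\alpha)$ list the functions $\sqrt2\cos\omega y$ and $\sqrt2\sin\omega y$ for $\omega\in(2\pi/T)\mathbb Z\cap[\delta W,(1-\delta)W]$. Write $\omega_\alpha$ for the frequency of $e_\alpha$, and $\sigma_i=\sigma(Z_i)$.

**Lemma 3.** Let $W\to\infty$. Let $v_\alpha,d_\alpha>0$ depend on $\alpha$ only through $\omega_\alpha$. Assume that, for fixed $A$ and $L'<L$,
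$$v_\alpha\le AW^{-2\beta-1},\qquad\|f_0\|_\beta+\Big(\frac1T\sum_\alpha\omega_\alpha^{2\beta}v_\alpha\Big)^{1/2}\le L'.$$
Then, uniformly over procedures,
$$\begin{aligned}\sup_{\mathcal G_\beta(\Pi)}\operatorname{mise}(\hat f)\ge{}&\frac1T\sum_\alpha\Big\{2(1-\varepsilon)d_\alpha-(1+\varepsilon)\frac{d_\alpha^2}{v_\alpha}\Big\}\\&-\frac1{(1-\varepsilon)^2}\,\mathbb E\sum_{i:\,m_i\ge1}\frac{\sigma_i^2}{s^2T}\sum_\alpha d_\alpha^2\exp\Big\{-\frac{\sigma_i^2\omega_\alpha^2}{(1+\varepsilon)m_i}\Big\}-o(W^{-2\beta}).\end{aligned}\tag{11}$$
Here $\mathbb E$ averages over a mixture of models with normal errors and $\sigma(Z)\sim\Pi$.

*Proof. Step 1: The prior.* Choose a smooth, even, compactly supported density with variance at most 1 and Fisher information at most $1+\varepsilon$. A smoothly truncated and rescaled normal density will do. Let the variables $\theta_\alpha/\sqrt{v_\alpha}$ be independent with this density. Their support confines $\theta$ to a box $\Theta$.

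Put $g_\theta=\sum\theta_\alpha e_\alpha$. On $\Theta$ we have $|\theta|^2\le CW^{-2\beta}$ and $\|g_\theta\|_\infty\le CW^{1/2-\beta}\to0$. We may thus assume $(\bar\sigma/s)\|g_\theta\|_\infty\le\varepsilon$.

Let $Z=(\sigma,U,Y)$. Under $P_0$, the variable $\sigma\sim\Pi$ is independent of $(U,Y)$, and $Y=U+\tau\Xi$. Under $P_\theta$, the law of $Z$ has density
$$1+(\sigma/s)g_\theta(Y)$$
with respect to $P_0$. In every case $X$ is $N(Y,\sigma^2)$ given $Z$. By (10), $\int f_0e_\alpha=0$. So $P_\theta$ is a probability measure under which $\sigma\sim\Pi$ and $Y$ has density $f_\theta=f_0(1+g_\theta)$.

*Step 2: The smoothness constraint.* By (10), every $T$-periodic $g$ satisfies
$$\|f_0g\|_2^2\le T^{-2}\int_0^Tg^2.\tag{12}$$
Let $\tilde g=\sum\omega_\alpha^\beta\theta_\alpha e_\alpha$. Write $g_\theta(y)=\sum_k\gamma_ke^{-\mathrm i\omega_ky}$, where the sum runs over the positive and negative frequencies and $\sum|\gamma_k|^2=|\theta|^2$. Then
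$$|\omega|^\beta\mathcal F(f_0g_\theta)(\omega)-\mathcal F(f_0\tilde g)(\omega)=\sum_k\gamma_k(|\omega|^\beta-|\omega_k|^\beta)\,\mathcal Ff_0(\omega-\omega_k).$$
Treating $|\omega-\omega_k|\le\delta W/2$ and its complement separately gives
$$\big||\omega|^\beta-|\omega_k|^\beta\big|\le CW^{\beta-1}(1+|\omega-\omega_k|)^{\beta+1}.$$
The function $(1+|x|)^{\beta+1}e^{-\tau^2x^2/2}$ is integrable, and its translates by $(2\pi/T)\mathbb Z$ have a bounded sum. By Cauchy–Schwarz, the difference of transforms above has $L^2$ norm at most $CW^{\beta-1}|\theta|\le C/W$. With (12), this yields
$$\|f_\theta\|_\beta\le\|f_0\|_\beta+\Big(\frac1T\sum_\alpha\omega_\alpha^{2\beta}\theta_\alpha^2\Big)^{1/2}+\frac CW .$$
The sum in parentheses has $O(W)$ independent terms, each of size $O(1/W)$, so its variance is $O(1/W)$. It follows that $P_\theta\in\mathcal G_\beta(\Pi)$ with prior probability tending to one.

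Project $\hat f$ in $L^2$ onto the compact convex set $\{f_\theta:\theta\in\Theta\}$. This does not increase the loss at any $\theta\in\Theta$. By (12), the resulting loss is at most $CW^{-2\beta}$. The left side of (11) is therefore at least the Bayes risk of the projected estimator, minus $o(W^{-2\beta})$.

*Step 3: The information.* Reveal $(\sigma_i,U_i)$ when unit $i$ is first sampled. This can only help the procedure. At most $c$ units are used. The likelihood ratio of the observed history with respect to $P_0$ is a polynomial in $\theta$, bounded away from zero on $\Theta$. Its score for $\theta_\alpha$ is $\sum_i\zeta_{i\alpha}$, where
$$\zeta_{i\alpha}=\mathrm E_\theta\Big[\frac{(\sigma_i/s)e_\alpha(Y_i)}{1+(\sigma_i/s)g_\theta(Y_i)}\ \Big|\ \text{history}\Big].$$

The sampling decisions depend only on what has been observed. Hence the units remain independent given the history, and the posterior of each is determined by its own data. As the history grows, $\zeta_{i\alpha}$ is a bounded martingale. It starts at zero and changes only when unit $i$ is sampled. The martingales of different units never move at the same step, so they are orthogonal. The Fisher information is therefore
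$$\mathcal I_\alpha(\theta)=\mathrm E_\theta\sum_i\zeta_{i\alpha}^2 .$$

Under $P_0$, the posterior of $Y_i$ for a sampled unit is normal, with some mean $y_i$ and with variance
$$h_i^2=(\tau^{-2}+m_i/\sigma_i^2)^{-1}\ge\frac{\sigma_i^2}{(1+\varepsilon)m_i}.$$
Bayes' formula gives
$$|\zeta_{i\alpha}|=\frac{(\sigma_i/s)\,|\mathrm E_0[e_\alpha(Y_i)\mid\text{history}]|}{\mathrm E_0[1+(\sigma_i/s)g_\theta(Y_i)\mid\text{history}]}\le\frac{\sigma_i}{(1-\varepsilon)s}\,e^{-\omega_\alpha^2h_i^2/2}\,|e_\alpha(y_i)| .$$
The squares of the two functions with a given frequency sum to 2, whatever the value of $y_i$. Thus
$$\sum_\alpha d_\alpha^2\mathcal I_\alpha(\theta)\le\frac1{(1-\varepsilon)^2}\,\mathrm E_\theta\sum_{i:\,m_i\ge1}\frac{\sigma_i^2}{s^2}\sum_\alpha d_\alpha^2\exp\Big\{-\frac{\sigma_i^2\omega_\alpha^2}{(1+\varepsilon)m_i}\Big\}.\tag{13}$$

*Step 4: The van Trees inequality* (see [8]). Put $\chi_\alpha(\theta)=\int_0^Tf_\theta e_\alpha$ and $\hat\chi_\alpha=\int_0^T\hat fe_\alpha$. Bessel's inequality gives
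$$\|\hat f-f_\theta\|_2^2\ge\frac1T\sum_\alpha(\hat\chi_\alpha-\chi_\alpha)^2 .$$
Let $\Lambda_\alpha$ be the derivative in $\theta_\alpha$ of the log joint density of $\theta$ and the history. Integration by parts gives
$$\mathbb E(\hat\chi_\alpha-\chi_\alpha)\Lambda_\alpha=\int_0^Tf_0e_\alpha^2 .$$
Also $\mathbb E\Lambda_\alpha^2\le(1+\varepsilon)/v_\alpha+\mathbb E\mathcal I_\alpha(\theta)$. Expanding $\mathbb E(\hat\chi_\alpha-\chi_\alpha-d_\alpha\Lambda_\alpha)^2\ge0$, we obtain
$$\mathbb E(\hat\chi_\alpha-\chi_\alpha)^2\ge2d_\alpha\int_0^Tf_0e_\alpha^2-d_\alpha^2\Big\{\frac{1+\varepsilon}{v_\alpha}+\mathbb E\mathcal I_\alpha(\theta)\Big\}.$$
Sum over $\alpha$, pairing sines with cosines and using $\int_0^Tf_0\ge1-\varepsilon$. Together with (13), this proves (11). ∎

### A.4. Proof of Theorem 2

Take $W=W_c$ and $\kappa=s^2W^2/c$. By (5), $\kappa$ is a constant multiple of $W^{-2\beta-1}$. With $\lambda$ and $I$ evaluated at $\omega_\alpha/W$, set
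$$d_\alpha=\frac{\kappa\lambda}I,\qquad v_\alpha=\frac{\kappa\lambda}{(1-\lambda)I}.$$
For continuous $F$, we have $T^{-1}\sum_\alpha F(\omega_\alpha/W)=(W/\pi)\{\int_\delta^{1-\delta}F+o(1)\}$. Since $u^{2\beta}=(1-\lambda(u))^2$ on $[0,1]$,
$$\frac1T\sum_\alpha\omega_\alpha^{2\beta}v_\alpha\to\frac{\kappa W^{2\beta+1}}\pi\int_\delta^{1-\delta}\frac{\lambda(1-\lambda)}I<\frac{\kappa W^{2\beta+1}}\pi\,\frac{3V_\beta}{2\beta}=L^2,$$
by Lemma 2(b) and (5). The limit does not depend on $T$. So Lemma 3 applies when $T$ is fixed large enough.

The functions $u\mapsto t^{-1}e^{-u^2/t}$, $t>0$, are uniformly bounded and uniformly Lipschitz on $[\delta,1-\delta]$. The corresponding Riemann sums therefore converge uniformly in $t$. Lemma 2(a) gives, uniformly in $t>0$,
$$\frac1T\sum_\alpha d_\alpha^2e^{-(\omega_\alpha/W)^2/t}\le\frac{W\kappa^2}\pi(V_\beta+o(1))\,t .$$
Apply this with $t=(1+\varepsilon)m_i/(\sigma_i^2W^2)$. The factors $\sigma_i^2$ in (11) cancel, and $\sum m_i\le c$. Hence (11) yields
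$$\liminf_{c\to\infty}\frac\pi{W\kappa}\inf_{\text{procedures}}\sup_{\mathcal G_\beta(\Pi)}\operatorname{mise}(\hat f)\ge\int_\delta^{1-\delta}\frac{2(1-\varepsilon)\lambda-(1+\varepsilon)\lambda(1-\lambda)}I\,du-\frac{(1+\varepsilon)V_\beta}{(1-\varepsilon)^2}.$$
Let $\varepsilon,\delta\to0$. The right side tends to
$$\int_0^1\frac{\lambda+\lambda^2}I-V_\beta=\int_0^1\frac\lambda I=V_\beta\Big(1+\frac3{2\beta}\Big),$$
again by Lemma 2(b). By (4) and (5), this equals $\pi r_c(\beta)/(W\kappa)$. ∎

### A.5. Proof of Theorem 3

*Lower bound.* For a preassigned procedure, define
$$Q(W)=\mathrm E\sum_{i:\,m_i\ge1}\exp\{-s^2W^2/(20m_i)\}.$$
This quantity does not depend on the model. Since $\sum_{j\ge0}4^j\exp\{-s^24^j/(20m)\}\le Cm$, we have $\sum_j4^jQ(2^j)\le Cc$.

There are at least $C^{-1}\log c$ powers of two between $(c/\log c)^{1/(2\beta_2+3)}$ and $(c/\log c)^{1/(2\beta_1+3)}$. One of them, $W$, satisfies $Q(W)\le Cc/(W^2\log c)$. Define $\beta\in[\beta_1,\beta_2]$ by $W^{2\beta+3}=c/\log c$. Then $Q(W)\le CW^{2\beta+1}$.

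Apply Lemma 3 with $\Pi$ the point mass at $s$ and $\varepsilon=\delta=1/4$. Take $v_\alpha=v:=AW^{-2\beta-1}$ and $d_\alpha=\gamma v$. The hypotheses hold throughout $[\beta_1,\beta_2]$ for a fixed large $T$ and a fixed small $A$. If $K$ is the number of indices $\alpha$, the right side of (11) is at least
$$\frac{Kv\gamma}T\Big\{\frac32-\frac54\gamma-2\gamma vQ(W)\Big\}-o(W^{-2\beta}).$$
Here $K/T\sim W/(2\pi)$ and $vQ(W)\le C$. A small fixed $\gamma$ makes this at least $C^{-1}W^{-2\beta}$. Finally, $\mathcal G_\beta(\Pi)\subset\mathcal P_\beta$.

*Upper bound.* Keep the survey, which is preassigned, and omit the reserve. For each power of four $t\in[1,4c^{2/3}]$, take
$$n(t)=\Big\lfloor\frac c{2\ell(t+2\ell^3+c_0)}\Big\rfloor$$
new units, with pilots, and compute (1) with $\mu=t$. There are at most $\ell$ levels, so their expected cost is at most $c/2$. All Poisson counts can be drawn in advance. With negligible probability the total cost exceeds $c$, and in that case we return zero without sampling.

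Let $t(\omega)$ be the smallest level that is at least $\omega^2$. Let $\bar\varphi(\omega)$ be the average of $\psi(\omega)$ at that level. In the ideal run it is unbiased, with variance at most $e^{\bar r}/n(t(\omega))$. Redefine
$$D_j=\frac1{2\pi}\int_{B_j}\frac{d\omega}{n(t(\omega))},$$
choose $w$ to minimize (6), and form $\hat f$ as before.

The conditional mise is at most $e^{\bar r}R$, and the derivation of (9) applies unchanged to the choice of weights. Take $W=(c/\ell)^{1/(2\beta+3)}$ and $w_j'=\mathbf 1\{b_j\le W\}$. Since $1/n(t(\omega))\le C\ell(\omega^2+\ell^3)/c$, we obtain
$$\operatorname{mise}(\hat f)\le C(W^{-2\beta}+\ell W^3/c)\le CW^{-2\beta}.\qquad∎$$

### A.6. Proof of Proposition 1

Let $W=c^{1/(2k+3)}$. Take $n=\lfloor c/\{2(W^2+2\ell^3+c_0)\}\rfloor$ units, with pilots, and compute (1) with $\mu=W^2$. Let $K$ be a kernel whose transform $\mathcal FK$ is smooth, real, even, supported on $[-1,1]$, and equal to 1 near zero. Let $\hat f(x)$ be
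$$\frac1{2\pi n}\sum_{i=1}^n\int\mathcal FK(\omega/W)\,e^{-\mathrm i\omega x}\psi_i(\omega)\,d\omega,$$
clipped to $[-c,c]$. Return zero if the budget would be exceeded, which has negligible probability.

The bound on $|a-Y|$ in (7) uses only bounded conditional variance. So we may pass to the ideal run in which $a$ is replaced by $Y$ when that bound fails. In that run $r\le C$.

Clipping does not increase the error once $c\ge\|f\|_\infty$. By (2), the unclipped estimator has mean $\int K(u)f(x-u/W)\,du$. All moments of $K$ of positive order vanish, so Taylor's theorem gives a bias of $O(W^{-k})$. By (3), the variance is $O(W/n)=O(W^3/c)$. The squared bias and the variance are both $O(c^{-2k/(2k+3)})$, uniformly in $x$. ∎
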